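# A Second-Moment Proof of the Generalization Bound for Label Noise Handling via Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wei *et al.* model a noisy label matrix as a low-rank image of the features plus a row-sparse error. Their main theorem bounds the Rademacher complexity of this model, and its proof uses a separate complexity estimate for each of three matrix norms. This article derives the theorem in a few lines from the Cauchy–Schwarz inequality, with no appeal to any other complexity bound. The argument holds for every sample and gives a stronger inequality, in which both logarithmic factors disappear and every constant equals one. It also bypasses two auxiliary statements of the original proof that are false as printed.**

***Index Terms*—Generalization bound, label noise, Rademacher complexity, side information.**

## I. Introduction

When some training labels are wrong, the features of the examples can help to correct them. The method "label noise handling via side information" (LNSI) of Wei *et al.* [1] writes the observed label matrix as $Y=XZ+E$. Here $X$ is the feature matrix, $Z$ is a linear classifier with small nuclear and Frobenius norms, and $E$ is an error matrix with small $\ell_{2,1}$ norm. The main theoretical result [1, Th. 11] bounds the Rademacher complexity of the matrices $XZ+E$.

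The proof in [1] pairs each norm with its dual. It relies on a complexity bound for strongly convex regularizers, two strong convexity lemmas, a complexity bound for the nuclear norm ball, and a Kronecker product computation.

This article uses the Frobenius norm throughout. The entry $(XZ)_{ij}$ is the inner product of $Z$ with a matrix of rank one, whose spectral and Frobenius norms coincide. The entry $E_{ij}$ is the inner product of $E$ with a matrix having one nonzero row, whose $\ell_{2,\infty}$ and Frobenius norms coincide. Thus the dual norms that enter the original bound are Frobenius norms already, and we may enlarge both constraint sets to Euclidean balls. This has three benefits: 1) the proof reduces to a second-moment computation; 2) the logarithmic factors are removed; and 3) the resulting bound is optimal up to a factor $\sqrt3$ in the worst case. The convergence of the LNSI solver is a separate question and is not considered here.

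## II. Related Work

We recall earlier bounds for models with side information, and then the origin of the technique used below.

### A. Bounds With Side Information

Chiang *et al.* [2] analyze matrix completion with noisy features through the Rademacher complexity of nuclear norm balls. Wei *et al.* [1] adapt that analysis to label noise and add the strong convexity estimates of Kakade *et al.* [3]. A later article [4] extends the model to noisy features. Ledent *et al.* [5] obtain improved distribution-free sample complexities for inductive matrix completion. We know of no proof of [1, Th. 11] other than the original one.

### B. Second-Moment Arguments

Bounding the complexity of a Euclidean ball by the Cauchy–Schwarz inequality and the orthogonality of random signs is classical; see Bartlett and Mendelson [6]. Maurer [7, Sec. 4.2] records the version for matrices of bounded Frobenius norm. Closest to our argument, Giménez-Febrer *et al.* [8, Th. 3] apply it to inductive matrix completion with two Frobenius-bounded factors. Our treatment of the term $XZ$ is essentially theirs.

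The technique is therefore not new. The contribution of this article is the observation that it proves the whole LNSI theorem, including the nuclear norm and row-sparse terms, with better constants.

## III. Preliminaries

There are $n$ examples, $d$ features, and $c\ge2$ classes. Let $X\in\mathbb R^{n\times d}$ have rows $X_i$, let $Y\in\{-1,1\}^{n\times c}$ contain the observed labels, and let $L$ be the Laplacian of a weighted graph on the examples. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and denote standard basis vectors by $e_i$. The norm $\|Z\|_*$ is the sum of the singular values of $Z$, and $\|E\|_{2,1}$ is the sum of the Euclidean lengths of the rows of $E$.

Given nonnegative radii, the feasible set $\Theta$ of [1] consists of the pairs $\theta=(Z,E)\in\mathbb R^{d\times c}\times\mathbb R^{n\times c}$ with

$$
\begin{gathered}
\|Z\|_*\le\mathcal Z_*,\qquad \|Z\|_F^2\le\mathcal Z_F,\qquad \|E\|_{2,1}\le\mathcal E_{2,1},\\
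\operatorname{tr}\big((XZ)^\top L(XZ)\big)\le\mathcal Z_{\rm tr},\qquad XZ\in[-1,1]^{n\times c}.
\end{gathered}\tag{1}
$$

The class $\mathcal F_\Theta$ consists of the functions $f_\theta(i,j)=(XZ+E)_{ij}$ with $\theta\in\Theta$. A sample is a list of entries $(i_1,j_1),\dots,(i_m,j_m)$, with repetitions allowed. The empirical Rademacher complexity is

$$
\mathcal R(\mathcal F_\Theta)=\frac1m\,\mathbb E_\sigma\sup_{\theta\in\Theta}\sum_{\alpha=1}^m\sigma_\alpha f_\theta(i_\alpha,j_\alpha),\tag{2}
$$

where the $\sigma_\alpha$ are independent uniform signs. Its expectation over the sample is $\mathcal R_n(\mathcal F_\Theta)$. The theorem of [1] concerns $m=nc$.

Put $d_c=\max(d,c)$ and $\mathcal X=\max_i\|X_i\|_2$. Since $X_i$ is a vector, the constants $\mathcal X_2$ and $\mathcal X_F$ of [1] both equal $\mathcal X$. Let $a$ and $b$ be the smallest eigenvalues of $X^\top LX$ and $X^\top X$, respectively. As in [1, Eq. (32)], set

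$$
\mathcal Z=\begin{cases}\min\big\{\sqrt{\mathcal Z_F},\ \sqrt{\mathcal Z_{\rm tr}/a},\ \sqrt{nc/b}\big\},&\text{if }a,b>0,\\ \sqrt{\mathcal Z_F},&\text{otherwise.}\end{cases}\tag{3}
$$

Finally, let $r=\min\{\mathcal Z_*,\mathcal Z\}$.

## IV. Theoretical Analyses

Section IV-A contains the entire proof of the main theorem. Section IV-B deduces the risk bound, and Section IV-C compares the result with the original analysis.

### A. Complexity Bound

**Lemma 1:** Every $(Z,E)\in\Theta$ satisfies $\|Z\|_F\le r$ and $\|E\|_F\le\mathcal E_{2,1}$.

*Proof:* The Euclidean length of a nonnegative vector is at most the sum of its entries. Applied to the singular values of $Z$ and the row lengths of $E$, this gives $\|Z\|_F\le\mathcal Z_*$ and $\|E\|_F\le\mathcal E_{2,1}$. Summing $a\|z\|_2^2\le z^\top X^\top LXz$ and $b\|z\|_2^2\le\|Xz\|_2^2$ over the columns $z$ of $Z$ gives $a\|Z\|_F^2\le\mathcal Z_{\rm tr}$ and $b\|Z\|_F^2\le nc$. Together with $\|Z\|_F^2\le\mathcal Z_F$, these yield $\|Z\|_F\le\mathcal Z$. □

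**Theorem 2:** For every sample of size $m$,

$$
\mathcal R(\mathcal F_\Theta)\le\frac{r\mathcal X+\mathcal E_{2,1}}{\sqrt m}.\tag{4}
$$

In particular, for $m=nc$ and any distribution of the sample, the bound of [1, Th. 11] holds:

$$
\mathcal R_n(\mathcal F_\Theta)\le\min\left\{\mathcal Z_*\mathcal X\sqrt{\frac{\ln(2d_c)}{nc}},\ \mathcal Z\mathcal X\sqrt{\frac2{nc}}\right\}+\mathcal E_{2,1}\sqrt{\frac{3\ln c}{nc}}.\tag{5}
$$

*Proof:* Let $G=\sum_\alpha\sigma_\alpha e_{i_\alpha}e_{j_\alpha}^\top\in\mathbb R^{n\times c}$. By the Cauchy–Schwarz inequality and Lemma 1, every $\theta\in\Theta$ satisfies

$$
\sum_\alpha\sigma_\alpha f_\theta(i_\alpha,j_\alpha)=\langle Z,X^\top G\rangle+\langle E,G\rangle\le r\|X^\top G\|_F+\mathcal E_{2,1}\|G\|_F.\tag{6}
$$

Since $\mathbb E\,\sigma_\alpha\sigma_\beta=0$ for $\alpha\ne\beta$, expanding the squares gives

$$
\mathbb E_\sigma\|X^\top G\|_F^2=\sum_\alpha\|X_{i_\alpha}\|_2^2\le m\mathcal X^2,\qquad \mathbb E_\sigma\|G\|_F^2=m.\tag{7}
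$$

Take the supremum and then the expectation in (6), use $\mathbb EU\le(\mathbb EU^2)^{1/2}$ for each norm, and divide by $m$. This proves (4). Averaging over the sample gives (5), because $\ln(2d_c)$, $2$, and $3\ln c$ all exceed $1$ when $c\ge2$. □

The assumption $c\ge2$, implicit in a classification problem, is necessary for (5). If $c=1$ and $\mathcal Z_*=0<\mathcal E_{2,1}$, its right side is zero and its left side is positive. Inequality (4) remains valid for $c=1$.

### B. Generalization Bound

Suppose now that the sampled entries are independent with a common distribution. Let the loss $\ell$ take values in $[0,\mathcal B]$ and be $L_\ell$-Lipschitz in its first argument. Write $R_\ell(f)$ for the expectation of $\ell(f(i,j),Y_{ij})$ and $\hat R_\ell(f)$ for its sample mean.

**Corollary 3:** Let $0<\delta<1$. With probability at least $1-\delta$,

$$
\sup_{f\in\mathcal F_\Theta}\big(R_\ell(f)-\hat R_\ell(f)\big)\le2L_\ell\frac{r\mathcal X+\mathcal E_{2,1}}{\sqrt m}+\mathcal B\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{8}
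$$

The same statement holds for $\sup_f|R_\ell(f)-\hat R_\ell(f)|$ with $\ln(2/\delta)$ in place of $\ln(1/\delta)$.

The deduction from Theorem 2 is standard and is written out in the Appendix.

The risk bound printed in [1, Eq. (39)] is two-sided, uses the complexity estimate (5), and keeps $\ln(1/\delta)$. Corollary 3 implies that exact statement whenever $\mathcal B\le L_\ell\mathcal E_{2,1}$. Indeed, passing from $\ln(1/\delta)$ to $\ln(2/\delta)$ costs at most $\mathcal B\sqrt{(\ln2)/(2m)}\le0.6\,\mathcal B/\sqrt m$. On the other hand, using (4) instead of (5) saves at least

$$
2L_\ell\mathcal E_{2,1}\big(\sqrt{3\ln c}-1\big)/\sqrt m\ \ge\ 0.8\,L_\ell\mathcal E_{2,1}/\sqrt m.
$$

Without some extra condition, the printed two-sided form can fail. Take $n=1$, $c=m=2$, $Y=(1,-1)$, uniform sampling, $\mathcal Z_*=\mathcal E_{2,1}=0$, and $\ell(t,y)=(1+y)/2$ with $\mathcal B=1$. Then $|R_\ell-\hat R_\ell|=1/2$ with probability $1/2$. For $\delta=0.4$, however, the printed bound is $\frac12\sqrt{\ln2.5}<1/2$. This issue does not affect (5).

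### C. Comparison With the Original Analysis

*1) Sharpness:* Suppose that every row of $X$ equals the same unit vector $x^\top$, that $r\le1$, and that the sample repeats the entry $(1,1)$. Since $L$ annihilates constant vectors, both pairs $\pm(rxe_1^\top,\mathcal E_{2,1}e_1e_1^\top)$ lie in $\Theta$. With $S=\sum_\alpha\sigma_\alpha$, we obtain

$$
\mathcal R(\mathcal F_\Theta)\ge(r+\mathcal E_{2,1})\frac{\mathbb E|S|}{m}\ge\frac{r\mathcal X+\mathcal E_{2,1}}{\sqrt{3m}}.\tag{9}
$$

The last step uses Hölder's inequality $m=\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ and $\mathbb ES^4\le3m^2$. Hence (4) is optimal within a factor $\sqrt3$ for every $m$.

*2) Fully Observed Labels:* If the sample lists each entry exactly once, every row of $G$ has length $\sqrt c$. We may then use $\langle E,G\rangle\le\sqrt c\,\mathcal E_{2,1}$ in (6), which gives

$$
\mathcal R(\mathcal F_\Theta)\le\frac{r\mathcal X}{\sqrt{nc}}+\frac{\mathcal E_{2,1}}{n\sqrt c}.\tag{10}
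$$

A mislabeled example contributes an error row of length $2\sqrt2$, so noise rate $\zeta$ corresponds to $\mathcal E_{2,1}=2\sqrt2\,\zeta n$. The last term of (10) is then $\zeta\sqrt{8/c}$, whereas the last term of (5) grows like $\sqrt n$.

*3) The Auxiliary Estimates:* The proof in [1] uses two general bounds on

$$
\frac1m\,\mathbb E_\sigma\sup_{\|W\|\le1}\sum_\alpha\sigma_\alpha\langle W,A_\alpha\rangle,\tag{11}
$$

where each $A_\alpha$ has dual norm at most one. For the $\ell_{2,1}$ norm on $\mathbb R^{n\times c}$, [1, Corollary 7] states the bound $\sqrt{3\ln(c)/m}$. For the nuclear norm on $\mathbb R^{d\times c}$, [1, Lemma 9] states $\sqrt{\ln(2d_c)/m}$.

Neither holds in this generality. Let $v_1,\dots,v_m$ be the columns of the $2^m\times m$ matrix whose rows list all sign patterns, and let $k$ index the row equal to $\sigma$.

- For the $\ell_{2,1}$ norm, take $n=2^m$ and $A_\alpha=v_\alpha e_1^\top$. The choice $W=e_ke_1^\top$ shows that (11) is at least $1$, which exceeds the stated bound when $m>3\ln c$.
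- For the nuclear norm, take $d=c=2^m$ and $A_\alpha=\operatorname{diag}(v_\alpha)$. The choice $W=e_ke_k^\top$ again gives $1$, which exceeds $\sqrt{(m+1)\ln(2)/m}$ when $m\ge3$.

These examples concern the statements as printed in [1], not their sources. Theorem 2 shows that (5) is nevertheless correct with its original constants.

## V. Conclusion

The LNSI complexity bound follows by placing the two matrix variables in Frobenius balls and computing two second moments. The argument needs no strong convexity and no estimate for the spectral norm of a random matrix. It proves the theorem of [1] in full and removes its logarithmic factors.

## Appendix
## Proof of the Risk Bound

We follow the usual symmetrization argument [6], with the contraction step of Meir and Zhang [9]. The only external result is McDiarmid's inequality [10]. It states that if a function $\Phi$ of $m$ independent variables changes by at most $h$ when any one variable is changed, then $\Phi\le\mathbb E\Phi+h\sqrt{m\ln(1/\delta)/2}$ with probability at least $1-\delta$.

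*Proof of Corollary 3:* Put $s_\alpha=(i_\alpha,j_\alpha)$ and $g_f(s)=\ell(f(s),Y_s)$, and let $\Phi$ be the left side of (8). McDiarmid's inequality applies with $h=\mathcal B/m$, so it remains to bound $\mathbb E\Phi$.

Let $(s'_\alpha)$ be an independent copy of the sample. Exchanging any $s_\alpha$ with $s'_\alpha$ preserves the joint distribution, so

$$
\begin{aligned}
m\,\mathbb E\Phi&\le\mathbb E\sup_f\sum_\alpha\big(g_f(s'_\alpha)-g_f(s_\alpha)\big)\\
&=\mathbb E\sup_f\sum_\alpha\sigma_\alpha\big(g_f(s'_\alpha)-g_f(s_\alpha)\big)\le2\,\mathbb E\sup_f\sum_\alpha\sigma_\alpha g_f(s_\alpha).
\end{aligned}\tag{12}
$$

For a bounded function $u$ on $\mathcal F_\Theta$, a fixed entry $s$, and a single uniform sign $\varepsilon$,

$$
\begin{aligned}
\mathbb E_\varepsilon\sup_f\,[u(f)+\varepsilon g_f(s)]
&=\tfrac12\sup_{f,f'}\,[u(f)+u(f')+g_f(s)-g_{f'}(s)]\\
&\le\tfrac12\sup_{f,f'}\,[u(f)+u(f')+L_\ell|f(s)-f'(s)|]\\
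&=\mathbb E_\varepsilon\sup_f\,[u(f)+\varepsilon L_\ell f(s)].
\end{aligned}\tag{13}
$$

In the last step, the absolute value can be dropped by symmetry in $f$ and $f'$. Apply (13) to each sign in the last sum of (12) in turn, conditioning on the sample and the other signs. This gives $\mathbb E\Phi\le2L_\ell\mathcal R_n(\mathcal F_\Theta)$, and (4) yields (8).

Replacing $\ell$ by $\mathcal B-\ell$ bounds the opposite deviation. A union bound, with $\delta/2$ for each side, proves the two-sided statement. □

## References

[1] Y. Wei, C. Gong, S. Chen, T. Liu, J. Yang, and D. Tao, "Harnessing side information for classification under label noise," *IEEE Trans. Neural Netw. Learn. Syst.*, doi: 10.1109/TNNLS.2019.2938782.

[2] K.-Y. Chiang, C.-J. Hsieh, and I. S. Dhillon, "Matrix completion with noisy side information," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015, pp. 3447–3455.

[3] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization techniques for learning with matrices," *J. Mach. Learn. Res.*, vol. 13, pp. 1865–1890, 2012.

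[4] Y. Wei, S. Chen, S. Ye, B. Han, and C. Gong, "Robust learning under hybrid noise," 2024, *arXiv:2407.04029*.

[5] A. Ledent, R. Alves, Y. Lei, and M. Kloft, "Fine-grained generalization analysis of inductive matrix completion," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[6] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, pp. 463–482, 2002.

[7] A. Maurer, "A vector-contraction inequality for Rademacher complexities," 2016, *arXiv:1605.00251*.

[8] P. Giménez-Febrer, A. Pagès-Zamora, and G. B. Giannakis, "Generalization error bounds for kernel matrix completion and extrapolation," 2019, *arXiv:1906.08770*.

[9] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, pp. 839–860, 2003.

[10] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.
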